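# A Short Proof of Inference Without Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Law & Ritov (2019) showed that a de-biased exponentially weighted estimator of one coefficient in a sparse Gaussian linear model is asymptotically normal with the oracle variance, without any compatibility condition. We give a short, self-contained proof for the same estimator under the same assumptions. One union bound shows that sample and population inner products nearly agree on every small model. On that event, the estimator is compared deterministically with an exactly Gaussian variable. The argument also gives a rate for the remainder and needs no lower bound on the temperatures.

## 1 Introduction

Confidence intervals for a single coefficient in a regression with more covariates than observations have been studied intensively since Javanmard & Montanari (2014), van de Geer, Bühlmann, Ritov & Dezeure (2014), and Zhang & Zhang (2014). The model is

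$$Y=X\beta+Z\gamma+\epsilon, \tag{1}$$

where the scalar $\beta$ is the target and $\gamma\in\mathbb R^p$ is a sparse nuisance parameter. These authors correct the bias of the lasso, and so inherit its requirement that the design satisfy a compatibility or restricted eigenvalue condition.

Law & Ritov (2019, Theorem 3.5) removed that requirement by replacing the lasso with the exponential weights of Leung & Barron (2006). Their proof passes through twelve auxiliary statements and has three stages. First, Laplace transforms show that poorly fitting models receive little weight. Second, a bias and variance analysis with inverse chi-square moments gives a rate for a preliminary estimator of $\beta$. Third, the remainder terms of the de-biased estimator are bounded one by one.

The revised paper, Law & Ritov (2021), studies a different estimator in a partially linear model, without a data split. Its prediction bound, like the original one, assumes a sufficiently high temperature and a signal of bounded strength. We know of no other proof of either theorem.

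How much of this analysis does the result need? We show that one concentration inequality suffices, provided errors are measured in the *population* norm. The first stage then follows from the fact that a distribution on $M$ points has entropy at most $\log M$. The second stage becomes Pythagoras' theorem. The same orthogonal decomposition gathers the remainders into two terms of one kind, which settles the third stage. We never compute a moment of a weight or of a least-squares estimator.

The tools are known. Least squares has been analyzed through uniform comparison of sample and population inner products by van de Geer (2014) and by Kuchibhotla, Brown, Buja & Cai (2019), whose deterministic approach is the closest to ours. Verzelen (2012) gives prediction bounds for Gaussian designs with arbitrary covariance. The covering argument is the usual one for restricted isometries (Baraniuk, Davenport, DeVore & Wakin, 2008; Vershynin, 2012). The entropy step is standard for exponential weights (Leung & Barron, 2006; Rigollet & Tsybakov, 2012). The expansion of a regression of residuals on residuals follows Robinson (1988), and Belloni, Chernozhukov & Hansen (2014) control its cross terms through sparsity. Our contribution is the reduction of Law and Ritov's theorem to these few steps.

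### 1.1 Organization of the paper

Section 2 defines the estimator and lists the assumptions. Section 3 states the prediction bound, the main theorem, and two further applications. Section 4 comments on the argument. The complete proof of the main theorem is in Sections 5.1 and 5.2. Section 5.3 treats only the further applications.

## 2 Model

We observe $2n$ independent copies of $(X,Z,Y)$, divided into two halves of size $n$. Here $Z=(Z_1,\dots,Z_p)$ is a row vector with $p>n$, equation (1) holds, and

$$X=Z\delta+\eta. \tag{2}$$

The noise variances $\sigma_\epsilon^2$ and $\sigma_\eta^2$ are fixed and positive. The other parameters may depend on $n$.

### 2.1 Notation

A *form* is a linear combination of $Z_1,\dots,Z_p,\eta,\epsilon$. For forms $f$ and $g$, let $\langle f,g\rangle_n$ be the average of $fg$ over the first half of the sample, and let $\|\cdot\|_n$ be the associated seminorm. Let $\langle f,g\rangle$ be their covariance at a fresh observation, so that

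$$\|Zc+c_1\eta+c_2\epsilon\|^2=c^{\mathsf T}\operatorname{Var}(Z)\,c+c_1^2\sigma_\eta^2+c_2^2\sigma_\epsilon^2 .$$

We use this formula even when the coefficients depend on the data. Almost surely, all forms of norm zero vanish at every observation, and we identify them with $0$.

For a positive integer $u$, let $\mathcal M_u$ be the set of subsets of $\{1,\dots,p\}$ of size $u$, so that $|\mathcal M_u|\le p^u$. Sums over $m$ range over $\mathcal M_u$. Write $Z_m=(Z_j)_{j\in m}$ and

$$V_m\triangleq\operatorname{span}(Z_m,\ Z\gamma,\ Z\delta,\ \eta,\ \epsilon).$$

This space of forms is nonrandom, contains $X$ and $Y$, and has dimension at most $u+4$.

### 2.2 Motivation and Exponential Weighting

In low dimensions, least squares estimates $\beta$ by removing the effect of $Z$ from both $X$ and $Y$ and regressing one residual on the other. Law and Ritov imitate this by averaging over small models.

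On the first half of the sample, let $(\hat\beta_m,\hat\gamma_m)$ be least-squares coefficients of $Y$ on $(X,Z_m)$, and let $\hat\delta_m$ be least-squares coefficients of $X$ on $Z_m$. The vectors are padded with zeros, and any minimizers may be used. Let $\widetilde{\mathrm{RSS}}_{m,Y}$ and $\widetilde{\mathrm{RSS}}_{m,X}$ be the residual sums of squares when the same two regressions are run on the second half. For temperatures $\alpha_Y,\alpha_X>0$, define probability vectors on $\mathcal M_u$ by

$$w_m\propto\exp\bigl(-\widetilde{\mathrm{RSS}}_{m,Y}/\alpha_Y\bigr),\qquad v_m\propto\exp\bigl(-\widetilde{\mathrm{RSS}}_{m,X}/\alpha_X\bigr). \tag{3}$$

Put $\hat\beta\triangleq\sum w_m\hat\beta_m$, $\hat\gamma\triangleq\sum w_m\hat\gamma_m$, and $\hat\delta\triangleq\sum v_m\hat\delta_m$. The de-biased estimator is

$$\hat\beta_{\mathrm{DEW}}\triangleq\frac{\langle X-Z\hat\delta,\ Y-Z\hat\delta\hat\beta-Z\hat\gamma\rangle_n}{\|X-Z\hat\delta\|_n^2}. \tag{4}$$

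### 2.3 Assumptions

The assumptions are those of Law & Ritov (2019).

**(A)** The vector $(X,Z)$ is centered Gaussian, and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2)$ is independent of it.

**(B)** In (2), $\eta\sim\mathcal N(0,\sigma_\eta^2)$ is independent of $Z$.

**(C)** For all large $n$, $u\ge\|\gamma\|_0\vee\|\delta\|_0$. Also, $u\log(p)/\sqrt n\to0$.

**Remark 2.1.** The covariance of $Z$ is arbitrary and may be singular. Law and Ritov take the temperatures to be sufficiently large constants. We allow any $\alpha_X,\alpha_Y\in(0,\bar\alpha]$, where $\bar\alpha$ is an arbitrary constant.

## 3 Theoretical Results

### 3.1 Risk for Prediction

Set $\rho\triangleq16\sqrt{u\log(p)/n}$. Assumption (C) gives $\sqrt n\rho^2\to0$. From now on, $n$ is large enough that $\rho\le1/4$ and $u\ge\|\gamma\|_0\vee\|\delta\|_0$. Let $\mathcal E$ be the event that

$$\bigl|\langle f,g\rangle_n-\langle f,g\rangle\bigr|\le\rho\,\|f\|\,\|g\|\qquad\text{for all } m\in\mathcal M_u\text{ and } f,g\in V_m, \tag{5}$$

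and that the same holds for the second half of the sample.

**Lemma 3.1.** *Under (A), (B), and (C), $\mathbb P(\mathcal E^c)\le4p^{-2u}$.*

No norm of a coefficient vector appears in (5), which is why the conditioning of the design plays no role. Denote the errors of the individual fits by

$$g_m\triangleq X(\beta-\hat\beta_m)+Z(\gamma-\hat\gamma_m),\qquad a_m\triangleq Z(\delta-\hat\delta_m).$$

**Proposition 3.2.** *Under (A), (B), and (C), on $\mathcal E$,*

$$\sum w_m\|g_m\|^2\le(\alpha_Y+40\sigma_\epsilon^2)\rho^2,\qquad \sum v_m\|a_m\|^2\le(\alpha_X+40\sigma_\eta^2)\rho^2 .$$

### 3.2 Inference on $\beta$

Define

$$W\triangleq\frac{\sqrt n\,\langle\eta,\epsilon\rangle_n}{\sigma_\eta\|\eta\|_n}.$$

Since $\eta$ is a function of $(X,Z)$, the law of $W$ given the design is exactly $\mathcal N(0,\sigma_\epsilon^2/\sigma_\eta^2)$. The next result is Theorem 3.5 of Law & Ritov (2019), with an added bound on the remainder.

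**Theorem 3.3.** *Assume (A), (B), and (C). There is a constant $C=C(\sigma_\epsilon,\sigma_\eta,\bar\alpha)$ such that, for all large $n$, on $\mathcal E$,*

$$\bigl|\sqrt n(\hat\beta_{\mathrm{DEW}}-\beta)-W\bigr|\le C\,\frac{u\log p}{\sqrt n}. \tag{6}$$

*Consequently,*

$$\sqrt n(\hat\beta_{\mathrm{DEW}}-\beta)\ \big|\ (X,Z)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\bigl(0,\sigma_\epsilon^2/\sigma_\eta^2\bigr).$$

*The conditioning may be on the design of the first half or of both halves. The conditional laws converge almost surely, and hence the limit also holds unconditionally.*

Let $\tilde\beta_{\mathrm{DEW}}$ be the estimator with the halves exchanged. The event $\mathcal E$ is symmetric in the halves, and the two versions of $W$ are independent given the design. Applying (6) twice therefore recovers the full sample size.

**Corollary 3.3.1.** *Under (A), (B), and (C), conditionally on the design,*

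$$\sqrt{2n}\,\Bigl(\tfrac12(\hat\beta_{\mathrm{DEW}}+\tilde\beta_{\mathrm{DEW}})-\beta\Bigr)\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,\sigma_\epsilon^2/\sigma_\eta^2\bigr).$$

### 3.3 Two Further Applications

The first application is the limit theorem for the signal strength in Law & Ritov (2019, Theorem 3.6).

**Proposition 3.4.** *Delete $X$ from the model, the assumptions, and the regressions defining $\hat\gamma_m$ and $w_m$. Suppose that $\sigma_\xi^2\triangleq\operatorname{Var}(Z\gamma)>0$ is fixed, and let $\hat\sigma_\xi^2\triangleq\sum w_m\|Z\hat\gamma_m\|_n^2$. Then*

$$\sqrt n(\hat\sigma_\xi^2-\sigma_\xi^2)\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,\,2\sigma_\xi^4+4\sigma_\xi^2\sigma_\epsilon^2\bigr).$$

The second is Theorem 2 of Law & Ritov (2021). Here there is one sample, and

$$Y=X\beta+\mu+\epsilon,\qquad X=\nu+\eta$$

are vectors in $\mathbb R^n$, with $\beta$ fixed. The vectors $\eta$ and $\epsilon$ are independent of each other and of $(Z,\mu,\nu)$, where $Z$ is any $n\times p$ matrix. Each of the two has i.i.d. entries from a fixed, centered, nondegenerate sub-Gaussian law.

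Let $\hat X$ and $\hat Y$ be the exponentially weighted averages of the least-squares fits of $X$ and $Y$ on $Z_m$, over models of sizes $u_X$ and $u_Y$ respectively. The weights are computed from the same sample, at any fixed positive temperatures.

**Proposition 3.5.** *Suppose that $(u_X\vee u_Y)\log p=o(\sqrt n)$. Suppose also that $\nu$ and $\nu\beta+\mu$ lie within $\|\cdot\|_n$-distance $\Delta=o_{\mathbb P}(n^{-1/4})$ of the spans of some $u_X$ and some $u_Y$ columns of $Z$, respectively. Then*

$$\sqrt n\left(\frac{\langle X-\hat X,\,Y-\hat Y\rangle_n}{\|X-\hat X\|_n^2}-\beta\right)\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,\sigma_\epsilon^2/\sigma_\eta^2\bigr).$$

## 4 Discussions

The proof of Theorem 3.3 uses one property of the weights: their average residual sum of squares exceeds the minimum by $O(u\log p)$. It therefore also covers best subset selection, which is the case of zero temperature. Independence of the weights from the fits is never used, so the theorem remains true when both are computed from the first half.

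Our prediction bound holds with high probability, whereas Law and Ritov's holds in expectation. The limit theorem needs only the former. We do not address the cost of computing the estimator.

## 5 Appendix

### 5.1 Proof of Risk for Prediction

*Proof of Lemma 3.1.* Fix $m$ and one half of the sample. Let $A$ be the symmetric operator on $V_m$ defined by $\langle f,Ag\rangle=\langle f,g\rangle_n-\langle f,g\rangle$. Take a maximal $1/4$-separated subset $N$ of the unit sphere of $V_m$. Comparing volumes gives $|N|\le9^{u+4}\le p^{5u}$, since $\rho\le1/4$ forces $p>n\ge9$.

Every unit vector is within $1/4$ of a point of $N$, and moving to that point changes $\langle f,Af\rangle$ by at most $\|A\|_{\mathrm{op}}/2$. Hence

$$\|A\|_{\mathrm{op}}\le2\max_{f\in N}\bigl|\|f\|_n^2-1\bigr|.$$

For each $f\in N$, we have $n\|f\|_n^2\sim\chi_n^2$. The Chernoff bound for this law is $\mathbb P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$ for $0<t<1$ (Wainwright, 2019, Example 2.11). Taking $t=\rho/2$ and summing over halves, models, and points of $N$,

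$$\mathbb P(\mathcal E^c)\le2\cdot p^u\cdot p^{5u}\cdot2e^{-n\rho^2/32}=4p^{-2u}.\qquad\square$$

*Proof of Proposition 3.2.* Let $G_m\triangleq X\beta+Z\gamma-\operatorname{span}(X,Z_m)$ be the set of possible errors of a fit in model $m$. It lies in $V_m$ and is orthogonal to $\epsilon$. A fit with error $g$ has residual $\epsilon+g$, so $g_m$ minimizes

$$D(g)\triangleq\|\epsilon+g\|_n^2-\|\epsilon\|_n^2=\|g\|_n^2+2\langle\epsilon,g\rangle_n$$

over $G_m$. Let $\tilde D$ be the same function for the second half, with minimizer $\tilde g_m$ over $G_m$ and minimum $\tilde D_m$. Put $\kappa\triangleq4\sigma_\epsilon^2\rho^2$. By (5) and $\rho\le1/4$, every $g\in G_m$ satisfies

$$\bigl|D(g)-\|g\|^2\bigr|\le\rho\|g\|^2+2\rho\sigma_\epsilon\|g\|\le\tfrac12\|g\|^2+\kappa, \tag{7}$$

and likewise for $\tilde D$. Therefore

$$\tfrac12\|g_m\|^2-\kappa\le D(g_m)\le D(\tilde g_m)\le\tfrac32\|\tilde g_m\|^2+\kappa\le3\tilde D_m+4\kappa,$$

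that is, $\|g_m\|^2\le6\tilde D_m+10\kappa$.

By (3), $w_m\propto\exp(-n\tilde D_m/\alpha_Y)$. Keeping only the largest term of the normalizing sum gives

$$\tilde D_m\le\min_k\tilde D_k+\frac{\alpha_Y}{n}\log\frac1{w_m}.$$

Since $\sum w_m\log(1/w_m)\le\log|\mathcal M_u|\le u\log p$, it follows that

$$\sum w_m\|g_m\|^2\le6\min_k\tilde D_k+\frac{6\alpha_Y\,u\log p}{n}+10\kappa. \tag{8}$$

Some $k\in\mathcal M_u$ contains the support of $\gamma$. For this $k$ we have $0\in G_k$, so $\tilde D_k\le0$. This proves the first bound. The second is the same argument with $G_m=Z\delta-\operatorname{span}(Z_m)$, noise $\eta$, and temperature $\alpha_X$. $\square$

### 5.2 Proof of Asymptotic Normality of $\hat\beta_{\mathrm{DEW}}$

*Proof of Theorem 3.3.* Work on $\mathcal E$. The constants in $O(\cdot)$ are nonrandom and depend only on $\sigma_\epsilon$, $\sigma_\eta$, and $\bar\alpha$.

Put $d_m\triangleq\beta-\hat\beta_m$. Substituting (2) into the definition of $g_m$ gives the orthogonal decomposition

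$$g_m=d_m\eta+h_m,\qquad h_m\triangleq Z(\delta d_m+\gamma-\hat\gamma_m)\in V_m.$$

Thus $\|g_m\|^2=\sigma_\eta^2d_m^2+\|h_m\|^2$. By Proposition 3.2 and Jensen's inequality, each of

$$\sum w_m|d_m|,\qquad\sum w_m\|h_m\|,\qquad\sum v_m\|a_m\|$$

is $O(\rho)$. Write $d\triangleq\sum w_md_m$, $h\triangleq\sum w_mh_m$, and $a\triangleq\sum v_ma_m$.

If $f\in V_m$ is orthogonal to $\eta$ and $\epsilon$, then (5) gives

$$\|f\|_n\le2\|f\|,\qquad|\langle f,\eta\rangle_n|\le\rho\sigma_\eta\|f\|,\qquad|\langle f,\epsilon\rangle_n|\le\rho\sigma_\epsilon\|f\|.$$

This applies to every $a_m$ and $h_m$. By the triangle inequality, both $f=a$ and $f=h$ therefore satisfy

$$\|f\|_n=O(\rho),\qquad\langle f,\eta\rangle_n=O(\rho^2),\qquad\langle f,\epsilon\rangle_n=O(\rho^2). \tag{9}$$

Since $d=O(\rho)$, so does $b\triangleq h-da=Z(\hat\delta d+\gamma-\hat\gamma)$.

The two residuals in (4) are

$$X-Z\hat\delta=\eta+a,\qquad Y-Z\hat\delta\hat\beta-Z\hat\gamma=\beta(\eta+a)+\epsilon+b.$$

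Expanding, and using (9) together with $|\langle a,b\rangle_n|\le\|a\|_n\|b\|_n$,

$$\hat\beta_{\mathrm{DEW}}-\beta=\frac{\langle\eta+a,\ \epsilon+b\rangle_n}{\|\eta+a\|_n^2}=\frac{\langle\eta,\epsilon\rangle_n+O(\rho^2)}{\|\eta\|_n^2+O(\rho^2)}=\frac{W}{\sqrt n}+O(\rho^2). \tag{10}$$

The last step uses $\langle\eta,\epsilon\rangle_n=O(\rho)$ and $\|\eta\|_n=\sigma_\eta+O(\rho)$, both of which follow from (5). This proves (6).

Finally, let $\mathcal F$ be generated by the design of the first half, or of both halves. By Lemma 3.1, the variables $\mathbb P(\mathcal E^c\mid\mathcal F)$ have expectations at most $4n^{-2}$. Their sum over $n$ is thus almost surely finite, so they tend to zero almost surely. Given $\mathcal F$, the variable $W$ is exactly $\mathcal N(0,\sigma_\epsilon^2/\sigma_\eta^2)$, and the right side of (6) tends to zero by (C). The conditional limit follows. $\square$

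### 5.3 Proof of the Further Applications

*Proof of Proposition 3.4.* Section 5.1 applies with $X$ deleted. A least-squares fit is orthogonal to its residual in the sample, so

$$\|Z\hat\gamma_m\|_n^2=\|Y\|_n^2-\|\epsilon\|_n^2-D(g_m).$$

On $\mathcal E$, (7) and Proposition 3.2 give $\sum w_m|D(g_m)|=O(\rho^2)=o(n^{-1/2})$. Up to this error, $\hat\sigma_\xi^2$ is the average of $n$ independent copies of $(Z\gamma)^2+2\epsilon Z\gamma$. That variable has a fixed law with mean $\sigma_\xi^2$ and variance $2\sigma_\xi^4+4\sigma_\xi^2\sigma_\epsilon^2$. The central limit theorem completes the proof. $\square$

*Proof of Proposition 3.5.* Put $u=u_X\vee u_Y$. Forms are now formal sums $z+c_1\eta+c_2\epsilon$ with $z\in\mathbb R^n$, and their squared norm is defined as $\|z\|_n^2+c_1^2\sigma_\eta^2+c_2^2\sigma_\epsilon^2$. For $m\in\mathcal M_u$, let $V_m=\operatorname{span}(Z_m,\mu,\nu,\eta,\epsilon)$, and let $\Pi_m$ be the orthogonal projection of $\mathbb R^n$ onto $\operatorname{span}(Z_m,\mu,\nu)$.

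The two inner products agree on the $z$ components, and they differ by $O_{\mathbb P}(n^{-1/2})$ on $\operatorname{span}(\eta,\epsilon)$. Bounding the cross terms by Cauchy–Schwarz, the smallest constant $\rho_0$ for which (5) holds satisfies

$$\rho_0\le C\max_m\bigl(\|\Pi_m\eta\|_n+\|\Pi_m\epsilon\|_n\bigr)+O_{\mathbb P}(n^{-1/2}).$$

We bound the maximum by Gaussian randomization, as in Hsu, Kakade & Zhang (2012). Choose $K$ with $\mathbb Ee^{t\eta_1}\le e^{K^2t^2/2}$ for all $t$, and let $\zeta\sim\mathcal N_n(0,I_n)$ be independent of the data. Then

$$\mathbb E\exp\frac{\eta^{\mathsf T}\Pi_m\eta}{4K^2}=\mathbb E\exp\frac{\zeta^{\mathsf T}\Pi_m\eta}{\sqrt2K}\le\mathbb E\exp\frac{\zeta^{\mathsf T}\Pi_m\zeta}{4}\le2^{(u+2)/2},$$

and similarly for $\epsilon$. Markov's inequality and a union bound give $\rho_0^2=O_{\mathbb P}(u\log(p)/n)$. Hence (5) holds with

$$\rho\triangleq\rho_0\vee\Delta\vee\sqrt{u\log(p)/n}=o_{\mathbb P}(n^{-1/4}).$$

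The derivation of (8) is deterministic. When $\rho\le1/4$, apply it with $\tilde D=D$ to $X$, with noise $\eta$, and to $Y$, with noise $\beta\eta+\epsilon$. Every model involved is contained in one of size $u$, so (5) is available. In both cases (7) gives $\min_k\tilde D_k\le\frac32\Delta^2+\kappa$, and the right side of (8) is $O(\rho^2)$.

As in Section 5.2, the averaged errors $a=\nu-\hat X$ and $h=\nu\beta+\mu-\hat Y$ then satisfy (9), and so does $b=h-\beta a$. The residuals are $X-\hat X=\eta+a$ and $Y-\hat Y=\beta(\eta+a)+\epsilon+b$. Thus the expansion (10) holds for the present estimator with probability tending to one. Since $\sqrt n\rho^2=o_{\mathbb P}(1)$, the result follows from the central limit theorem for $\langle\eta,\epsilon\rangle_n$ and the law of large numbers for $\|\eta\|_n^2$. $\square$
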